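# The Price of Transmitter Channel Knowledge in Large MIMO-OWC Channels Under an Average-Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang *et al.* recently determined the high signal-to-noise ratio (SNR) capacity of multiple-input multiple-output (MIMO) optical wireless communication (OWC) channels under a total average-power constraint. Their scheme requires the transmitter to know the channel matrix. This paper determines how far that requirement can be relaxed in large arrays with $n_{\rm T}/n_{\rm R}\to\beta>1$. The gains are i.i.d. with a bounded density and a finite third moment, and the receiver knows them. We first evaluate the high-SNR capacity with full channel knowledge in closed form. We then find the limiting capacity per receive aperture, at every normalized SNR, when the transmitter has $o(n_{\rm T}n_{\rm R})$ nats of information about the channel. At high SNR it is strictly smaller for every $\beta>1$. Order $n_{\rm T}n_{\rm R}$ nats are therefore necessary to approach the asymptote of Yang *et al.*, and we show that they suffice. The optical power penalty for having less tends to $1$ as $\beta\downarrow1$ and to exactly $2$ (3 dB) as $\beta\to\infty$.

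**Index Terms**—Channel capacity, optical communication, average-power constraint, MIMO, limited feedback, random polytopes.

## I. Introduction

Optical wireless links commonly use intensity modulation and direct detection. Their inputs are nonnegative, and the power constraint limits a first moment. With several transmit apertures, the cheapest way to produce a given received signal depends on the channel matrix. When the channel fades, it is therefore important to know how much channel state information at the transmitter (CSIT) is needed.

For a single aperture, Lapidoth, Moser, and Wigger [2] obtained the high-SNR capacity from the entropy power inequality (EPI) and duality. The duality bounds were refined in [3], [4]. For MIMO channels with $n_{\rm T}\le n_{\rm R}$, independent exponential inputs are optimal at high SNR [5], [6], so no CSIT is needed there.

The case $n_{\rm T}>n_{\rm R}$ was treated under peak- and average-power constraints in [7], and under an average-power constraint alone by Yang *et al.* [1]. They use nonnegative basis pursuit (NN-BP) to produce each image vector with the least power, and they express the high-SNR capacity through a sum of determinants. For i.i.d. free-space optical (FSO) fading, they average their bounds numerically over the channel. This presumes perfect CSIT.

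To our knowledge, it has been open whether the asymptote of [1] can be reached with less CSIT, and how it scales with the array size. Large-array power offsets [8] and limited feedback [9] are understood for radio channels with Gaussian inputs, but those analyses rest on singular values. Here the relevant quantity is the volume of a random polytope. Its mean is known for Gaussian vertices [10], and subgaussian estimates hold up to exponential factors [11]. Such factors change the power offset, and log-normal fading is not subgaussian.

Under the fading model of Sec. II, the contributions are as follows.

- *Full CSIT:* We give the large-array limit of the asymptote of [1] in closed form; see Theorem 1.
- *Limited CSIT:* We find the large-array capacity with $o(n_{\rm T}n_{\rm R})$ nats of CSIT. The converse covers arbitrary dependent inputs; see Theorem 2.
- *Power Penalty:* We prove that the high-SNR penalty factor exceeds $1$ for all $\beta>1$ and tends to $2$ as $\beta\to\infty$; see Theorem 3.
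- *Required CSIT:* Order $n_{\rm T}n_{\rm R}$ nats are necessary to reduce this penalty, and sufficient to make it arbitrarily small; see Theorem 4.

Achievability in Theorem 2 uses the replica formula for i.i.d. inputs proved in [14]. The converse draws on interpolation [12] and on adding one measurement at a time [13]. Theorem 1 uses Lindeberg replacement as in [15] and an entropy-continuity idea from [16].

Sec. II gives the model and Sec. III an estimate that is uniform in the SNR. Secs. IV and V treat full and limited CSIT. Sec. VI gives numerical values and Sec. VII concludes. The proofs are in the appendices.

*Notation:* Logarithms are natural. Mutual information, entropy, differential entropy, divergence, and expectation are $\mathsf I,\mathsf H,\mathsf h,\mathsf D,\mathsf E$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_x=\varphi(\cdot-x)$. The symbols $Z,\mathbf Z,\mathbf Z'$ denote independent standard Gaussians. For a scalar $X\ge0$,
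$$\mathsf i_X(r)=\mathsf I(X;\sqrt r\,X+Z).$$

## II. Channel Model

Fix $\beta>1$, and write $n=n_{\rm R}$ and $N=n_{\rm T}=\lceil\beta n\rceil$. The channel is
$$\mathbf Y=\mathbb H\mathbf X+\sigma\mathbf Z .$$
The entries of $\mathbb H\in\mathfrak R_+^{n\times N}$ are i.i.d. Their law does not depend on $n$ and has a bounded density, a finite third moment, mean $\mu_h$, and variance $\sigma_h^2$. The FSO model of [17], with the parameters used in [1], is an example.

The receiver knows $\mathbb H$. Both ends know a random variable $F$ that may depend on $\mathbb H$ in any way. An input is *admissible* if it is independent of $\mathbb H$ given $F$ and
$$\mathbf X\in\mathfrak R_+^N,\qquad \mathsf E\{\|\mathbf X\|_1\mid F\}\le\mathcal E .$$
The ergodic capacity is $\mathsf C_F=\sup\mathsf I(\mathbf X;\mathbf Y\mid\mathbb H,F)$ over admissible inputs [18]. The quantity bounded in [1, Sec. VI-B] is $\mathsf C_{\mathbb H}$.

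Define the normalized SNR and the rate offset by
$$\rho=\frac{\sigma_h\mathcal E}{\sigma\sqrt n},\qquad R_F(\rho)=\frac{\mathsf C_F}{n}-\log\rho .$$
From now on we rescale the input so that its power budget is $n$. The channel becomes
$$\mathbf Y=\rho\,\mathbb B\mathbf X+\mathbf Z,\qquad \mathbb B=\frac{\mathbb H}{\sigma_h\sqrt n}=\frac{\mathbb A+m\mathbf 1\mathbf 1^{\mathsf T}}{\sqrt n},\tag{1}$$
where $m=\mu_h/\sigma_h$ and the entries of $\mathbb A$ have mean $0$ and variance $1$.

## III. The NN-BP Volume

Let $\Delta=\{\mathbf x\in\mathfrak R_+^N:\|\mathbf x\|_1\le1\}$. For a real $n\times N$ matrix of full row rank, define
$$\mathcal V(\mathbb B)=n!\,{\rm Vol}_n(\mathbb B\Delta),\qquad \nu(\mathbf y)=\min\{\|\mathbf x\|_1:\mathbf x\ge\mathbf 0,\ \mathbb B\mathbf x=\mathbf y\}.$$
Thus $\nu$ is the value of the NN-BP problem, taken to be $\infty$ when the problem is infeasible. Since $\{\nu\le t\}=t\mathbb B\Delta$, we have $\int e^{-\nu}=\mathcal V(\mathbb B)$. Integrating over the subcones of [1, Lemma 1] shows that $\mathcal V$ is the determinant sum of [1]:
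$$\mathcal V(\mathbb H)=\sum_{\mathcal I\in\mathscr S(\mathbb H)}|\det\mathbb H_{\mathcal I}| .$$

We need a high-SNR error term that remains small as the array grows. Suppose the first $n$ columns of $\mathbb B$ form an invertible matrix $\mathbb B_1$, and set
$$\delta(\mathbb B,\rho)=n\log(1+3\rho^{-1/2})+\tfrac12\log\det\big(\mathbb I+\rho^{-1}(\mathbb B_1^{\mathsf T}\mathbb B_1)^{-1}\big).$$
Let $\mathbf U$ be independent of everything else. Its first $n$ entries are i.i.d. with density $u^2e^{-u}/2$ on $u>0$, and its other entries are zero. If $\mathbf X$ is admissible, then so is
$$\mathbf X'=\frac{\mathbf X+\rho^{-1/2}\mathbf U}{1+3\rho^{-1/2}} .$$

**Lemma 1 (Dithering).**

- *Part I:* For fixed $\mathbb B$, $\ \mathsf h(\mathbb B\mathbf X')\ge\mathsf h(\mathbb B\mathbf X+\mathbf Z/\rho)-\delta(\mathbb B,\rho)$.
- *Part II:* For $\mathbb B$ as in (1), even if the gains are allowed to be negative,
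$$\lim_{\rho\to\infty}\limsup_{n\to\infty}\tfrac1n\mathsf E\,\delta(\mathbb B,\rho)=0 .$$

**Proposition 1.** For every $F$ and $\rho'\ge\rho$,
$$0\le R_F(\rho)-R_F(\rho')\le\tfrac1n\mathsf E\,\delta(\mathbb B,\rho).\tag{2}$$
For fixed $\mathbb B$, with the supremum over $\mathbf X\ge\mathbf 0$ such that $\mathsf E\|\mathbf X\|_1\le n$,
$$0\le\sup_{\mathbf X}\mathsf h(\mathbb B\mathbf X+\mathbf Z/\rho)-n-\log\mathcal V(\mathbb B)\le\delta(\mathbb B,\rho).\tag{3}$$

Both statements are proved in Appendix A. Letting $\rho\to\infty$ in (3) recovers [1, Theorem 3].

## IV. Main Results for Full CSIT

The function $t\Phi(t)/\varphi(t)$ increases from $0$ to $\infty$ on $t>0$. Let $t_\beta$ be the point where it equals $\beta-1$. Differentiation shows that $t_\beta$ attains
$$g(\beta)=\min_{t>0}\ t\left(\Phi(t)+\frac{\varphi(t)}{t}\right)^{\beta}.\tag{4}$$
The following theorem is proved in Appendix B.

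**Theorem 1 (Full CSIT).** As $n\to\infty$,
$$\frac1n\log\sum_{\mathcal I\in\mathscr S(\mathbb H)}|\det\mathbb H_{\mathcal I}|-\log(\sigma_h\sqrt n)\longrightarrow\log\Big(\sqrt{2\pi/e}\;g(\beta)\Big)\quad\text{in }L^1 .\tag{5}$$
If $n\to\infty$ and $\rho\to\infty$ at any relative speed, then $R_{\mathbb H}(\rho)\to\log g(\beta)$.

*Remark 1.* The fading law enters only through $\sigma_h$, and the mean gain plays no role in the limit. A fixed set of $n$ transmit apertures yields $1/\sqrt{2\pi}$ in place of $g(\beta)$. The power gain of NN-BP over that choice is thus $\sqrt{2\pi}\,g(\beta)$. ◆

## V. Main Results for Limited CSIT

Let $\psi(u)=u-1-\log u$, and define two scalar quantities:
$$c_0(\beta,\rho)=\sup_{X\ge0,\ \mathsf EX\le1/\beta}\ \inf_{r>0}\Big\{\beta\,\mathsf i_X(r)+\tfrac12\psi(r/\rho^2)\Big\},\tag{6}$$
$$\frac1{g_0(\beta)}=\inf\Big\{\beta\,\mathsf EX:\ X\ge0,\ \ \beta\,\mathsf i_X(r)\ge\tfrac12\log(er)\ \text{ for all }r>0\Big\}.\tag{7}$$
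The next three theorems are proved in Appendices C–E.

First, we determine the capacity.

**Theorem 2 (Limited CSIT).** Suppose that $\mathsf I(F;\mathbb H)=o(nN)$. For every fixed $\rho>0$,
$$\lim_{n\to\infty}\mathsf C_F/n=c_0(\beta,\rho),$$
and i.i.d. inputs that ignore $F$ approach this limit. If $n\to\infty$ and $\rho\to\infty$ at any relative speed, then $R_F(\rho)\to\log g_0(\beta)$.

Second, we compare the two offsets. The ratio $g/g_0$ is the factor by which the optical power must be raised at high SNR to make up for the missing CSIT.

**Theorem 3 (Power Penalty).** For every $\beta>1$, with $t'=2t_\beta/\sqrt e$,
$$\frac1{\sqrt{2\pi}}\le g_0(\beta)\le t_\beta\left(\Phi(t')+\frac{\varphi(t')}{t_\beta}\right)^{\beta}<g(\beta).\tag{8}$$
As $\beta\to\infty$, we have $g(\beta)\sim\sqrt{2\log\beta}$ and $g_0(\beta)\sim\frac12\sqrt{2\log\beta}$. Moreover,
$$\lim_{\beta\downarrow1}\frac{g(\beta)}{g_0(\beta)}=1,\qquad\lim_{\beta\to\infty}\frac{g(\beta)}{g_0(\beta)}=2 .$$

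Third, we identify the order of CSIT needed to avoid the penalty.

**Theorem 4 (Required CSIT).**

- *Part I:* If $\liminf R_F(\rho)>\log g_0(\beta)$ along a sequence with $n,\rho\to\infty$, then $\liminf\mathsf I(F;\mathbb H)/(nN)>0$.
- *Part II:* For every $\varepsilon>0$ there is a scalar quantizer with finitely many levels, independent of $n$ and $\rho$, such that the entrywise quantization $F$ of $\mathbb H$ satisfies
$$\liminf_{n\to\infty}\ \inf_{\rho>0}R_F(\rho)\ge\log g(\beta)-\varepsilon .$$

*Remark 2.* Feeding back an aperture subset, an ordering of the apertures, or a fixed number of bits per aperture takes $O(N\log N)$ nats. In the limit, none of these increases the capacity per receive aperture. Theorem 3 also gives $g_0(\beta^4)\sim g(\beta)$, so for large $\beta$ the lack of CSIT is offset, to leading order, by raising the aperture ratio to the fourth power. ◆

## VI. Numerical Results

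The table evaluates (4) and (8). Decibels are $10\log_{10}$ of optical power ratios. No proof uses these values.

| $\beta$ | $t_\beta$ | $g(\beta)$ | Gain in Remark 1 (dB) | Lower bound on the penalty from (8) (dB) |
|---|---|---|---|---|
| 2 | 0.51 | 0.97 | 3.9 | 0.02 |
| 4 | 0.94 | 1.37 | 5.4 | 0.07 |
| 10 | 1.42 | 1.81 | 6.6 | 0.14 |
| 100 | 2.37 | 2.69 | 8.3 | 0.24 |

The last column is small and is only a lower bound, obtained from a single value of $r$ in (7). The 3 dB limit is asymptotic in $\beta$, and its proof uses a continuum of values of $r$.

## VII. Conclusions

For large i.i.d. fading arrays with $\beta>1$, the high-SNR capacity of [1] cannot be approached without order $n_{\rm T}n_{\rm R}$ nats of CSIT. Below that order, i.i.d. inputs are asymptotically optimal, and the power penalty tends to $2$ as $\beta\to\infty$. Theorem 3 implies that the penalty is bounded in $\beta$. We have not determined whether it stays below $2$ for every $\beta$.

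## Appendix A: Proofs of Lemma 1 and Proposition 1

### A. Proof of Lemma 1

*Part I.* For independent $\mathbf S,\mathbf V,\mathbf W$, data processing gives $\mathsf I(\mathbf W;\mathbf S+\mathbf V+\mathbf W)\le\mathsf I(\mathbf W;\mathbf V+\mathbf W)$. Hence
$$\mathsf h(\mathbf S+\mathbf W)\le\mathsf h(\mathbf S+\mathbf V+\mathbf W)\le\mathsf h(\mathbf S+\mathbf V)+\mathsf h(\mathbf V+\mathbf W)-\mathsf h(\mathbf V).\tag{9}$$
Take $\mathbf S=\mathbb B\mathbf X$, $\mathbf V=\rho^{-1/2}\mathbb B\mathbf U$, and $\mathbf W=\mathbf Z/\rho$. After a linear change of variables, the last difference in (9) is the entropy gained by adding Gaussian noise of covariance $\mathbb K=\rho^{-1}(\mathbb B_1^{\mathsf T}\mathbb B_1)^{-1}$ to $(U_1,\dots,U_n)$.

Each $U_j$ has Fisher information $\mathsf E(2/U_j-1)^2=1$. By de Bruijn's identity and the matrix Fisher information inequality $\mathbb J(\mathbf S+\mathbf T)^{-1}\succeq\mathbb J(\mathbf S)^{-1}+\mathbb J(\mathbf T)^{-1}$ for independent vectors [19], the gain is at most
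$$\tfrac12\int_0^1{\rm tr}\big(\mathbb K(\mathbb I+t\mathbb K)^{-1}\big)\,dt=\tfrac12\log\det(\mathbb I+\mathbb K).$$
The normalization of $\mathbf X'$ accounts for the other term of $\delta$.

*Part II.* A rank-one shift does not affect the Marchenko–Pastur law. The mean spectral distribution of $\mathbb B_1^{\mathsf T}\mathbb B_1$ therefore tends to that law $\pi$ with ratio one, and its first moment is $1+m^2$. Thus
$$\tfrac1n\mathsf E\log\det(\rho^{-1}\mathbb I+\mathbb B_1^{\mathsf T}\mathbb B_1)\to\int\log(\rho^{-1}+x)\,d\pi(x).$$
The right side tends to $\int\log x\,d\pi=-1$ as $\rho\to\infty$. It remains to prove that $\liminf\frac1n\mathsf E\log\det(\mathbb B_1^{\mathsf T}\mathbb B_1)\ge-1$.

This determinant equals $\prod_{k=1}^n(d_k^2/n)$. Here $d_k$ is the length of the projection of a row $\mathbf a+m\mathbf 1$ onto the $k$-dimensional orthogonal complement of the earlier rows. For independent entries with bounded density, [20, Theorem 1.1] gives $\Pr\{d_k\le t\sqrt k\}\le(ct)^k$, where $c$ depends only on the density bound. So the negative parts of $\log(d_k^2/k)$ are uniformly integrable.

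Also, $d_k^2\ge\mathbf a^{\mathsf T}\mathbb P\mathbf a$, where $\mathbb P$ projects onto the vectors orthogonal to both the earlier rows and $\mathbf 1$. It has rank at least $k-1$ and is independent of $\mathbf a$. The off-diagonal part of $\mathbf a^{\mathsf T}\mathbb P\mathbf a-{\rm tr}\,\mathbb P$ has variance at most $2n$. The diagonal part is $O(n^{2/3})$ in $L^{3/2}$ by the von Bahr–Esseen inequality.

The negative parts therefore tend to zero in mean, uniformly over $k\ge n^{3/4}$. The claim follows from $\frac1n\sum_k\log(k/n)\to-1$. ∎

### B. Proof of Proposition 1

We have
$$nR_F(\rho)=\sup\mathsf h(\mathbb B\mathbf X+\mathbf Z/\rho\mid\mathbb B,F)-\tfrac n2\log(2\pi e).\tag{10}$$
Adding independent noise increases entropy. This gives the left side of (2), and together with Lemma 1 it gives the right side.

Comparison with the density $e^{-\nu}/\mathcal V$ gives
$$\mathsf h(\mathbb B\mathbf X)\le\mathsf E\,\nu(\mathbb B\mathbf X)+\log\mathcal V\le n+\log\mathcal V .$$
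Under that density $\mathsf E\nu=n$, so its NN-BP preimage attains equality. Lemma 1 now yields (3). ∎

## Appendix B: Proof of Theorem 1

By (3), (10), and Lemma 1, the second claim follows from (5). The left side of (5) is $\frac1n\log\mathcal V(\mathbb B)$. We compute its mean for Gaussian entries and then transfer the result.

### A. Gaussian Entries

Let $\mathbb G$ be an $n\times N$ standard Gaussian matrix. Let $\chi_k\ge\sqrt{k/2}$ be the mean length of a standard Gaussian vector in $\mathfrak R^k$. The mean logarithm of that length is $\log\chi_k+O(1/k)$.

We use the following classical facts [21] about the intrinsic volume $V_n$ of a convex body $\mathcal K\subset\mathfrak R^d$, $d>n$. Write $\mathcal K|\mathbf z^\perp$ for the projection along $\mathbf z$, and put
$$p(\mathbf z)=\|\mathbf z\|_2\,V_n(\mathcal K|\mathbf z^\perp)/V_n(\mathcal K).$$

1. The function $p$ is a seminorm, being a multiple of the cosine transform of the $n$th area measure of $\mathcal K$.
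2. We have $p(\mathbf z)\le\|\mathbf z\|_2$. Indeed, the projection lies in the Steiner symmetral, and symmetrization does not increase $V_n$.
3. By Kubota's formula, $\mathsf Ep(\mathbf Z)$ does not depend on $\mathcal K$. Taking an $n$-dimensional body shows that it equals $\chi_{d-n}$.

Let $P=p(\mathbf Z)/\chi_{d-n}$. Since $p$ is $1$-Lipschitz, the Gaussian Poincaré inequality gives ${\rm Var}\,P\le2/(d-n)$. Hence $\Pr\{P<1/2\}\le8/(d-n)$.

If $\mathbf u$ maximizes $p$ on the unit sphere, then $p(\mathbf z)\ge p(\mathbf u)|\mathbf u^{\mathsf T}\mathbf z|$, and so $P\ge|\mathbf u^{\mathsf T}\mathbf Z|/\sqrt d$. Use this with Cauchy–Schwarz on $\{P<1/2\}$, and use $\log P\ge-2|P-1|$ elsewhere. We obtain
$$-\frac{c\log d}{\sqrt{d-n}}\le\mathsf E\log P\le0,\tag{11}$$
with an absolute constant $c$.

Now ${\rm Vol}_n(\mathbb G\Delta)$ is $\sqrt{\det\mathbb G\mathbb G^{\mathsf T}}$ times the volume of the projection of $\Delta$ onto a uniformly random $n$-dimensional subspace. Generate that subspace by removing one random direction at a time, and apply (11) for $d=N,\dots,n+1$. The errors sum to $O(\sqrt N\log N)$. Therefore
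$$
\begin{aligned}
\mathsf E\log{\rm Vol}_n(\mathbb G\Delta)&=\log V_n(\Delta)+\sum_{d=n+1}^N\log\frac{\chi_{d-n}}{\chi_d}+\sum_{k=N-n+1}^N\log\chi_k+o(n)\\
&=\log V_n(\Delta)+\tfrac n2\log(n/e)+o(n).
\end{aligned}
$$

As in [10], $V_n(\Delta)$ is the sum over $n$-faces of volume times external angle. A face containing $\mathbf 0$ has volume $1/n!$ and angle $2^{n-N}$. Any other face has volume $\sqrt{n+1}/n!$. Its normal cone consists of the vectors equal to some $t\ge0$ on its $n+1$ indices and at most $t$ elsewhere. Hence
$$n!\,V_n(\Delta)=\binom Nn2^{n-N}+\binom N{n+1}\frac{n+1}{\sqrt{2\pi}}\int_0^\infty e^{-(n+1)t^2/2}\,\Phi(t)^{N-n-1}dt .$$
By Laplace's method, the $n$th root of this expression tends to
$$\frac{\beta^\beta}{(\beta-1)^{\beta-1}}\max_{t\ge0}e^{-t^2/2}\Phi(t)^{\beta-1}.$$
The maximum is attained at $t_\beta$, where $\Phi+\varphi/t=\beta\Phi/(\beta-1)=\beta\varphi/t$. The limit therefore equals $\sqrt{2\pi}\,g(\beta)$, and
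$$\tfrac1n\mathsf E\log\mathcal V(\mathbb G/\sqrt n)\to\log\big(\sqrt{2\pi/e}\;g(\beta)\big).\tag{12}$$

### B. Discretization

Let $1/\epsilon$ be a positive integer, and define
$$\mathcal T=\{\mathbf x\in(\epsilon^3\mathbb Z)^N\cap[0,1/\epsilon]^N:\ \|\mathbf x\|_1\le n+\epsilon^3N\},$$
$$S(\mathbb B)=\log\int\max_{\mathbf x\in\mathcal T}\exp\big(-\epsilon^{-2}\|\mathbf y-\mathbb B\mathbf x\|_1\big)\,d\mathbf y .$$
We claim that, both for $\mathbb B$ in (1) and for $\mathbb B=\mathbb G/\sqrt n$,
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\tfrac1n\mathsf E\,\big|S(\mathbb B)-n-\log\mathcal V(\mathbb B)\big|=0 .\tag{13}$$

*Lower bound.* Let $\mathcal K=n\Delta\cap[0,1/\epsilon]^N$. The simplex $n\Delta$ is covered by the translates $\mathcal K+\mathbf k/\epsilon$, where $\mathbf k$ is a nonnegative integer vector with $\|\mathbf k\|_1\le\epsilon n$.

Round the coordinates of $\mathbf x'\in\mathcal K$ to adjacent grid points, independently and without bias. The result $\mathbf x$ lies in $\mathcal T$, and $\mathsf E\|\mathbb B(\mathbf x-\mathbf x')\|_2^2\le\epsilon^6\|\mathbb B\|_{\rm F}^2$. So every point of $\mathbb B\mathcal K$ is within $\ell_1$-distance $\epsilon^3\sqrt n\|\mathbb B\|_{\rm F}$ of $\mathbb B\mathcal T$. Integrating over $\mathbb B\mathcal K$ gives
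$$S(\mathbb B)\ge\log\frac{n^n\mathcal V(\mathbb B)}{n!}-\log\binom{N+\lfloor\epsilon n\rfloor}{N}-\epsilon\sqrt n\,\|\mathbb B\|_{\rm F}.\tag{14}$$

*Upper bound.* Let $\mathbf W$ have density proportional to the integrand of $S$, and let $\mathbf X\in\mathcal T$ be a maximizer at $\mathbf W$. Then
$$S=\mathsf h(\mathbf W)-\epsilon^{-2}\,\mathsf E\|\mathbf W-\mathbb B\mathbf X\|_1 .$$
Let $\mathbf L$ be independent of $\mathbf W$, with density proportional to $\exp(-\epsilon^{-2}\|\cdot\|_1)$. The density $f$ of $\mathbb B\mathbf X+\mathbf L$ has a logarithm that is $\epsilon^{-2}$-Lipschitz in $\ell_1$. Hence
$$\mathsf h(\mathbf W)\le\mathsf h(\mathbf W+\mathbf L)\le-\mathsf E\log f(\mathbf W+\mathbf L)\le\mathsf h(\mathbb B\mathbf X+\mathbf L)+\epsilon^{-2}\,\mathsf E\|\mathbf W-\mathbb B\mathbf X\|_1 .$$
The entries of $\mathbf L$ have variance $2\epsilon^4$, so (9) gives
$$S\le\mathsf h(\mathbb B\mathbf X+\mathbf L)\le\mathsf h(\mathbb B\mathbf X+\epsilon\mathbf Z)+n\epsilon^2 .$$
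With $\theta=1+\epsilon^3N/n$, the input $\mathbf X/\theta$ meets the power budget. Increase the noise to $\theta\epsilon\mathbf Z$ and apply (3):
$$S(\mathbb B)\le n+\log\mathcal V(\mathbb B)+\delta(\mathbb B,1/\epsilon)+\epsilon^3N+n\epsilon^2 .\tag{15}$$
Since $\mathsf E\|\mathbb B\|_{\rm F}^2=O(N)$, (14), (15), and Lemma 1 prove (13).

### C. Replacement of the Entries

Fix $\epsilon$. On $\mathcal T$, the sum $\|\mathbf x\|_1$ takes $O(n)$ values. On each of its level sets, the term $m\mathbf 1\mathbf 1^{\mathsf T}$ only translates $\mathbb B\mathbf x$. The integral defining $S$ lies between the maximum and the sum of the integrals for these level sets. Thus
$$|S(\mathbb B)-S(\mathbb A/\sqrt n)|=O(\log n).$$

For $\gamma\ge1$, put $\ell(u)=\epsilon^{-2}\sqrt{u^2+\gamma^{-2}}$ and
$$\Psi(\mathbb A)=\log\int\Big(\sum_{\mathbf x\in\mathcal T}\exp\Big[-\gamma\sum_{i=1}^n\ell\big(y_i-(\mathbb A\mathbf x)_i/\sqrt n\big)\Big]\Big)^{1/\gamma}d\mathbf y .$$
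Then
$$|\Psi(\mathbb A)-S(\mathbb A/\sqrt n)|\le\big(n\epsilon^{-2}+N\log(1+\epsilon^{-4})\big)/\gamma .$$

For $k=1,2,3$, the $k$th derivative of the bracket in any entry $A_{ij}$ is $O(n^{-k/2})$, uniformly in $\mathbf x,\mathbf y,\mathbb A$. This property survives taking the logarithm of a sum or integral of exponentials. Indeed, the new $k$th derivative is a polynomial in averages of products of the old derivatives, and each term has total order $k$. Applying this twice shows that $\Psi$ has the same property.

Replace the $nN$ entries of $\mathbb A$ by Gaussian ones, one at a time. The first two moments match and the third is finite, so Taylor's theorem gives
$$|\mathsf E\Psi(\mathbb A)-\mathsf E\Psi(\mathbb G)|=O(nN\cdot n^{-3/2})=O(\sqrt n).$$
The Efron–Stein inequality gives ${\rm Var}\,\Psi(\mathbb A)=O(n)$. Let $n\to\infty$, then $\gamma\to\infty$, and then $\epsilon\to0$. Together with (12) and (13), this proves (5). ∎

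## Appendix C: Proof of Theorem 2

### A. A Scalar Bound

The auxiliary density below combines the shifted threshold of [2], [3] with the jump by a factor $\sqrt e$ used in [1], [4].

**Lemma 2.** For $X\ge0$ and $r,t>0$,
$$\mathsf i_X(r)\le\frac t2\sqrt r\,\mathsf EX+\log\Big(\Phi(t)+\frac{2\varphi(t)}{\sqrt e\,t}\Big).$$

*Proof.* Let $c_t$ be the argument of the logarithm. Then
$$q(y)=\frac1{c_t\sqrt{2\pi}}\exp\Big(-\tfrac12\big[y\min(y,t)+1\{y>t\}\big]\Big)$$
is a density. For $Y=x+Z$, Gaussian integration by parts gives $\mathsf E\{Z\min(Y,t)\}=\Pr\{Y\le t\}$. Hence, for $x\ge0$,
$$\mathsf D(\varphi_x\|q)=\log c_t+\tfrac x2\,\mathsf E\min(Y,t)\le\log c_t+xt/2 .$$
The duality bound completes the proof. ∎

In particular, $\omega(r)=\sup_{\mathsf EX\le1}\mathsf i_X(r)$ is finite and tends to $0$ as $r\to0$. Note also that the infimum in (6) can be restricted to $r\le\rho^2$.

### B. Converse

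By lower semicontinuity of mutual information, we may assume that $\mathbf X$ is bounded. Let $K=\lfloor\|\mathbf X\|_1\rfloor$, so that $\mathsf H(K)\le1+\log(n+1)$. Introduce the side observation $\mathbf W_s=\sqrt s\,\mathbf X+\mathbf Z'$, and define
$$\phi(k,s)=\mathsf I(\mathbf X;Y_1,\dots,Y_k,\mathbf W_s\mid\mathbb B,F,K).$$
Then $\mathsf I(\mathbf X;\mathbf Y\mid\mathbb B,F)\le\phi(n,0)+\mathsf H(K)$. We will exchange the $n$ outputs, one at a time, for an increase in $s$.

Let $\mathbf e$ be the error of the conditional mean of $\mathbf X$ given $(Y_1,\dots,Y_k,\mathbf W_s,\mathbb B,F,K)$. Set
$$\Sigma=\mathsf E\{\mathbf e\mathbf e^{\mathsf T}\mid\mathbb B,F\},\qquad M(k,s)=\mathsf E\,{\rm tr}\,\Sigma .$$
The matrix $\Sigma$ depends only on $F$ and the first $k$ rows $\mathbb A_{\le k}$ of $\mathbb A$. Comparison with the estimators $\mathbf W_s/\sqrt s$ of $\mathbf X$ and $K$ of $\mathbf 1^{\mathsf T}\mathbf X$ gives
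$$\Sigma\preceq\mathbb I/s,\qquad\mathbf 1^{\mathsf T}\Sigma\mathbf 1\le1 .\tag{16}$$
The function $M$ is nonincreasing in $s$, and $\partial_s\phi=M/2$ by the I-MMSE relation [22].

*Step 1: the next row is nearly independent of $\Sigma$.* Let $\mathbf a$ be row $k+1$ of $\mathbb A$, and let $\iota_k=\mathsf I(\mathbf a;F,\mathbb A_{\le k})$. The rows are independent, so $\sum_k\iota_k=\mathsf I(F;\mathbb H)$.

Apply Marton's transportation inequality [23] conditionally on $(F,\mathbb A_{\le k})$. It gives a copy $\mathbf a'$ of $\mathbf a$, independent of $(F,\mathbb A_{\le k})$, with
$$\frac1N\sum_j\Pr\{a_j\ne a_j'\}\le\sqrt{\iota_k/(2N)} .$$
By Hölder's inequality and the third-moment assumption,
$$\tfrac1N\mathsf E\|\mathbf a-\mathbf a'\|_2^2\le\min\{4,\ c\,(\iota_k/N)^{1/6}\}.$$
Define
$$\eta_k=\Big(\tfrac1N\mathsf E\|\mathbf a-\mathbf a'\|_2^2\Big)^{1/2}+\frac{2m\rho}{\sqrt N},\qquad\zeta_k=2\eta_k+\eta_k^2 .$$
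Jensen's inequality and the hypothesis on $F$ give $\sum_k\zeta_k=o(n)$.

Let $\mathbf b=(\mathbf a+m\mathbf 1)/\sqrt n$ and $s\le4\rho^2$. Write $\sqrt n\,\mathbf b=\mathbf a'+(\mathbf a-\mathbf a')+m\mathbf 1$. The triangle inequality and (16) give
$$\sqrt{n\,\mathsf E\,\mathbf b^{\mathsf T}\Sigma\mathbf b}\le\sqrt{M(k,s)}+\eta_k\sqrt{N/s}.$$
Since $M\le N/s$, it follows that
$$n\,\mathsf E\,\mathbf b^{\mathsf T}\Sigma\mathbf b\le M(k,s)+\zeta_kN/s .\tag{17}$$

*Step 2: one exchange.* Fix $0<r\le\rho^2$, and put $\tau=r/n$ and $\psi=\psi(r/\rho^2)$. The Gaussian entropy bound, (17), and the inequality $\log(1+\rho^2u)\le ru+\psi$ give
$$\phi(k+1,s)-\phi(k,s)\le\tfrac12\log\big(1+\rho^2\,\mathsf E\,\mathbf b^{\mathsf T}\Sigma\mathbf b\big)\le\frac\tau2M(k,s)+\frac{\tau\zeta_kN}{2s}+\frac\psi2 .$$
Also, $\phi(k,s+\tau)\ge\phi(k,s)+\frac\tau2M(k,s+\tau)$. Hence, for $1\le j\le4n$,
$$\phi(k+1,j\tau)\le\phi(k,(j+1)\tau)+\frac\tau2\big[M(k,j\tau)-M(k,(j+1)\tau)\big]+\frac{\zeta_kN}{2j}+\frac\psi2 .\tag{18}$$

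*Step 3: averaging.* Let $L=\lceil\epsilon n\rceil$ with $0<\epsilon<1$. Let $\bar\phi_k$ be the average of $\phi(k,j\tau)$ over the $L$ consecutive integers $j$ starting at $n-k+L$.

Average (18) over the window of $\bar\phi_{k+1}$, in which $j\ge L$. The bracket telescopes, and $\tau M(k,j\tau)\le N/L$. Thus
$$\bar\phi_{k+1}\le\bar\phi_k+\frac N{2L^2}+\frac{\zeta_kN}{2L}+\frac\psi2 .$$
At the two ends, $\phi(n,0)\le\bar\phi_n$ and $\bar\phi_0\le\phi(0,r)+\frac N2\log(1+2L/n)$.

Let $\bar X$ be a uniformly chosen coordinate of $\mathbf X$, so that $\mathsf E\bar X\le1/\beta$. The chain $(\mathbb B,F,K)\to\mathbf X\to\mathbf W_r$ is Markov. Subadditivity and concavity of mutual information therefore give
$$\phi(0,r)\le\mathsf I(\mathbf X;\mathbf W_r)\le N\,\mathsf i_{\bar X}(r).$$
Summing over $k$, we obtain
$$\tfrac1n\mathsf I(\mathbf X;\mathbf Y\mid\mathbb B,F)\le\beta\,\mathsf i_{\bar X}(r)+\tfrac12\psi(r/\rho^2)+\beta\epsilon+o(1),$$
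uniformly in the input and in $r\le\rho^2$. Minimize over $r$, maximize over the input, let $n\to\infty$, and then let $\epsilon\to0$.

### C. Achievability

First let $X\ge0$ be nonconstant with finite support and $\mathsf EX<1/\beta$. I.i.d. copies of $X$ form an admissible input for large $n$. Their sum has entropy $O(\log n)$, so replacing $\mathbb B$ by $\mathbb A/\sqrt n$ changes the mutual information by $O(\log n)$.

We now use [14, Theorem 1]. It applies to nonconstant i.i.d. inputs with finite third moment and to independent standardized matrix entries with bounded third moments. For the linear Gaussian channel it states, in our normalization, that
$$\lim_{n\to\infty}\tfrac1n\mathsf I\Big(\mathbf X;\tfrac{\rho}{\sqrt n}\mathbb A\mathbf X+\mathbf Z\,\Big|\,\mathbb A\Big)=\inf_{0\le v\le\mathsf EX^2}\ \sup_{r\ge0}\Big\{\beta\,\mathsf i_X(r)-\frac{\beta rv}2+\frac12\log(1+\beta\rho^2v)\Big\}.$$
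At $r=\rho^2/(1+\beta\rho^2v)$, the expression in braces equals $\beta\,\mathsf i_X(r)+\frac12\psi(r/\rho^2)$. The limit is therefore at least the infimum in (6).

A general nonconstant $X$ in (6) is a weak limit of such variables $X_k$, and $\liminf_k\mathsf i_{X_k}(r)\ge\mathsf i_X(r)$. This lower bound is uniform on $[0,\rho^2]$, because the functions are nondecreasing and $\mathsf i_X$ is continuous. So finitely supported variables attain the same supremum in (6), and achievability follows.

### D. High SNR

Let $J(X)=\inf_{r>0}\{\beta\,\mathsf i_X(r)-\frac12\log(er)\}$. Since $J(cX)=J(X)+\log c$, definition (7) gives $\sup_{\mathsf EX\le a}J(X)=\log(\beta a\,g_0)$. Moreover,
$$c_0(\beta,\rho)-\log\rho=\sup_{\mathsf EX\le1/\beta}\ \inf_{r>0}\Big\{\beta\,\mathsf i_X(r)-\tfrac12\log(er)+\frac r{2\rho^2}\Big\}\ge\log g_0 .$$

For the reverse inequality, take $X$ with finite support and put $X'=X+\epsilon U_1$. Then $\mathsf i_{X'}\ge\mathsf i_X$. Conditioning on $X$ and applying the van Trees inequality shows that the MMSE of $X'$ at SNR $r$ is at least $1/(r+\epsilon^{-2})$.

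Hence $\beta\,\mathsf i_{X'}(r)-\frac12\log(er)$ is nondecreasing for $r\ge r_\epsilon=1/((\beta-1)\epsilon^2)$, and the infimum defining $J(X')$ can be restricted to $r\le r_\epsilon$. It follows that
$$c_0(\beta,\rho)-\log\rho\le\log g_0+\log(1+3\beta\epsilon)+r_\epsilon/(2\rho^2).$$
Thus $c_0(\beta,\rho)-\log\rho\to\log g_0$. The joint limit in $n$ and $\rho$ now follows from (2) and Lemma 1. ∎

## Appendix D: Proof of Theorem 3

Call $X$ *feasible* if it meets the constraint in (7). Let $\xi$ be Bernoulli with mean $1/\beta$, and let $V$ be an independent exponential variable with mean $1$.

### A. Proof of (8)

By conditioning on $\xi$ and applying the EPI, $X=\sqrt{2\pi}\,\xi V$ is feasible. This proves the first inequality.

For a feasible $X$, apply Lemma 2 with $t=t'$ and $\sqrt r=\sqrt e/(t_\beta\beta\,\mathsf EX)$. This gives
$$1-\log(t_\beta\beta\,\mathsf EX)\le1+\beta\log\big(\Phi(t')+\varphi(t')/t_\beta\big),$$
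which proves the second inequality. The third holds because $\Phi(u)+\varphi(u)/t_\beta$ has its unique maximum at $u=t_\beta\ne t'$.

By (4), $\limsup_{\beta\downarrow1}g(\beta)\le\inf_{t>0}\{t\Phi(t)+\varphi(t)\}=1/\sqrt{2\pi}$. Hence $g/g_0\to1$ as $\beta\downarrow1$.

### B. Growth of $g$

The equation defining $t_\beta$ gives $t_\beta\sim\sqrt{2\log\beta}$ and $\beta\varphi(t_\beta)/t_\beta^3\to0$. Since $1\le\Phi(t)+\varphi(t)/t\le1+\varphi(t)/t^3$, we obtain $g(\beta)\sim t_\beta$.

### C. Upper Bound on $g_0$

Let $\beta$ be large and $\epsilon=1/(\beta\log\beta)$. Take the auxiliary density $q(y)\propto\varphi(y)+\epsilon/(\pi(1+y^2))$. Keeping either one of its two terms gives
$$\mathsf D(\varphi_u\|q)\le\epsilon+\kappa(u),\qquad\kappa(u)=\min\Big\{\frac{u^2}2,\ \log\frac{2+u^2}\epsilon\Big\}.$$
The ratio $\kappa(u)/u^2$ is nonincreasing. Therefore, for $x>0$,
$$\kappa(x)+\int_0^1\kappa(x/\tau)\,d\tau=\kappa(x)+x\int_x^\infty\frac{\kappa(u)}{u^2}du\le x\,\Gamma,\qquad\Gamma=\int_0^\infty\frac{\kappa(u)}{u^2}du .$$

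A feasible $X$ satisfies, for every $\tau>0$,
$$\tfrac12-\log\tau\le\beta\,\mathsf i_X(\tau^{-2})\le\beta\epsilon+\beta\,\mathsf E\kappa(X/\tau).$$
Add this inequality at $\tau=1$ to its integral over $0<\tau<1$. The result is $2\le2\beta\epsilon+\Gamma\beta\,\mathsf EX$.

Splitting the integral $\Gamma$ at $a=\sqrt{2\log(1/\epsilon)}$ gives $\Gamma\le a+O((\log a)/a)$. Hence
$$g_0(\beta)\le\frac{\Gamma}{2-2/\log\beta}\le\big(\tfrac12+o(1)\big)\sqrt{2\log\beta}.$$

### D. A Matching Input

Put $a=\sqrt{2\log\beta}$ and $\Lambda=\log\beta-a/\sqrt{2\pi}-\log2$, which is positive for large $\beta$. Let $T$ be independent and uniform on $[0,\Lambda]$, and define
$$X=\xi\,\big(ae^{-T}+\sqrt{2\pi}\,e^{-\Lambda}V\big).$$
We show that $X$ is feasible.

Keeping only the term $\xi=1$ in the average of divergences gives
$$\beta\,\mathsf i_\xi(a^2)\ge\log\beta-\mathsf E\log(1+e^{-aZ})\ge\Lambda .$$
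Since $\mathsf i_\xi$ is concave and nondecreasing, $\beta\,\mathsf i_\xi(a^2u)\ge\Lambda\min(u,1)$ for all $u\ge0$.

With $Y=\sqrt r\,X+Z$, we have
$$\mathsf i_X(r)\ge\mathsf I(\xi;Y\mid T)+\mathsf I(V;Y\mid\xi,T).$$
To bound the first term, use the posterior of $\xi$ for the channel without $V$. Its probability for $\xi=1$ increases with $y$. The variable $V$ acts only when $\xi=1$, and then it increases $Y$. So the log-loss of this posterior, which upper-bounds $\mathsf H(\xi\mid Y,T)$, is no larger than it is without $V$. Hence
$$\beta\,\mathsf I(\xi;Y\mid T)\ge\int_0^\Lambda\min(re^{-2t},1)\,dt=\lambda(r)-\lambda(re^{-2\Lambda}),$$
where $\lambda(r)=r/2$ for $r\le1$ and $\lambda(r)=\frac12\log(er)$ for $r\ge1$.

For the second term, the EPI gives
$$\beta\,\mathsf I(V;Y\mid\xi,T)\ge\tfrac12\log(1+e\,re^{-2\Lambda}).$$
Since $\frac12\log(er)\le\lambda(r)\le\frac12\log(1+er)$, the two bounds sum to at least $\frac12\log(er)$. Thus $X$ is feasible, and
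$$\frac1{g_0(\beta)}\le\beta\,\mathsf EX\le\frac a\Lambda+\sqrt{2\pi}\,e^{-\Lambda}=\frac{2+o(1)}{\sqrt{2\log\beta}} .$$
This completes the proof. ∎

## Appendix E: Proof of Theorem 4

If Part I failed, then $\mathsf I(F;\mathbb H)=o(nN)$ along a subsequence, which contradicts Theorem 2.

For Part II, fix two matrices $\mathbb B,\mathbb B'$, an input meeting the power budget, and $0<\theta<1$. The output $\rho\mathbb B\mathbf X+\mathbf Z$ can be generated as the sum of
$$\rho\mathbb B'\mathbf X+\sqrt{1-\theta}\,\mathbf Z_1\quad\text{and}\quad\rho(\mathbb B-\mathbb B')\mathbf X+\sqrt\theta\,\mathbf Z_2,$$
where $\mathbf Z_1,\mathbf Z_2$ are independent standard Gaussians. Its information about $\mathbf X$ is at most the sum of theirs.

Raising the noise variance of the first part to $1$ loses at most $-\frac n2\log(1-\theta)$. For the second part, reveal $\mathbf W_\theta$. This costs at most $N\omega(\theta)$ and leaves an error covariance of at most $\mathbb I/\theta$. Therefore
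$$\mathsf I(\mathbf X;\rho\mathbb B\mathbf X+\mathbf Z)\le\mathsf I(\mathbf X;\rho\mathbb B'\mathbf X+\mathbf Z)-\frac n2\log(1-\theta)+N\omega(\theta)+\frac{\rho^2\|\mathbb B-\mathbb B'\|_{\rm F}^2}{2\theta^2}.\tag{19}$$

Let $F$ quantize each gain with mean-square error at most $d\,\sigma_h^2$, and let $\mathbb B'$ be the normalized quantized matrix. Then $\mathsf E\|\mathbb B-\mathbb B'\|_{\rm F}^2\le dN$. Use an input that is nearly optimal for $\mathbb B'$, and apply (19) in both directions. This gives
$$R_F(\rho)\ge R_{\mathbb H}(\rho)+\log(1-\theta)-\frac Nn\Big(2\omega(\theta)+\frac{\rho^2d}{\theta^2}\Big).$$

By (3) and (5), $\liminf_nR_{\mathbb H}(\rho)\ge\log g(\beta)$ for every $\rho$. Choose $\rho$ so that $\limsup_n\frac1n\mathsf E\,\delta(\mathbb B,\rho)<\varepsilon/2$. Then choose $\theta$, and finally $d$, so that the loss above is less than $\varepsilon/2$. A quantizer with finitely many levels achieves any $d>0$. Inequality (2) extends the bound to all SNRs. ∎
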